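# A Short Proof of the Graphoid Properties of Epistemic Irrelevance on Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moral showed that, for finite and logically independent variables, his notion of epistemic irrelevance for coherent sets of desirable gambles is an asymmetric graphoid. It satisfies reverse redundancy, both versions of decomposition and of contraction, reverse weak union and direct intersection, with no positivity assumption. This paper gives a short, self-contained proof of that theorem. Irrelevance is written as one equation between convex cones, and a sign argument shows that the factors in the equation are unique. Each property then takes a few lines.

**Keywords.** Desirable gambles, imprecise probabilities, epistemic irrelevance, graphoid axioms.

## 1 Introduction

Sets of desirable gambles [8, 9] describe uncertainty by listing the transactions that a subject prefers to the status quo. Conditioning on an event of probability zero causes no difficulty in this model, which makes it a natural setting for conditional independence.

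Cozman and Walley [1] examined the graphoid axioms [7] for epistemic irrelevance in credal sets. Moral [5, 6] did so for desirable gambles, with a stronger definition that requires the joint set to be generated by a marginal set and a family of conditional sets. His main result [5, Theorem 3] establishes seven graphoid properties for finite, logically independent variables. Its proof rests on a calculus developed beforehand. This comprises two extension operators, two combination operators, marginalization identities stated without proof, and two theorems on conditioning, the first of which needs two case analyses.

We prove the same theorem without that calculus. Irrelevance is expressed by the equation

$$\mathcal C(X,Y,Z)=\mathcal C(X,Z)+\prod_{x,z}K_z ,$$

in which the cones $K_z$ are not specified in advance. Five properties follow by exhibiting suitable cones, with no need to identify them as conditional sets. The other two follow from a single short lemma, which says that the cones are unique. We never have to show that combining arbitrary marginal and conditional sets gives a coherent set, that the combination returns the given marginal, or that conditioning commutes with marginalization.

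Several ingredients have precedents. The right-hand side of the equation is a marginal extension; see [8, Theorem 6.7.2] for lower previsions, and [5, Section 2.3], [3, Theorem 3] and [10, Proposition 2] for gambles. Our lemma takes the place of the second half of [5, Theorem 1], and its first step appears within one case of the proof given there. De Bock and de Cooman [2, Proposition 4] prove a counterpart of the lemma for credal networks, using maximal sets and a separating hyperplane. Eliminating a variable by maximization is implicit in [5, Example 2]. The plan of substituting one decomposition into another, or comparing their conditional families, is also Moral's. Our contribution is to reduce the whole argument to these few steps. Comparisons refer to [5], as we have not had access to the full text of the journal version [6].

Section 2 gives the definitions and the lemma, Section 3 proves the theorem, and Section 4 concludes.

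## 2 Sets of Desirable Gambles

Variables $X,Y,Z,W$ take values in finite non-empty sets $U_X,U_Y,U_Z,U_W$. As in [5], different letters denote logically independent variables, so a joint variable ranges over the whole Cartesian product. A letter may stand for a tuple of variables, and the empty tuple has a single value.

We write $\mathcal L(X)$ for the space of gambles about $X$, that is, real functions on $U_X$. A gamble is identified with the gamble about more variables that ignores the additional ones. A set $\mathcal D$ of gambles is *coherent* when:

- **D1.** $0\notin\mathcal D$.
- **D2.** $\mathcal D$ contains every non-zero $f\ge0$.
- **D3.** $\mathcal D$ is closed under multiplication by positive numbers.
- **D4.** $\mathcal D$ is closed under addition.

The *natural extension* of a set of gambles is its smallest superset satisfying D2–D4.

It is convenient to adjoin the zero gamble, a common convention (see [4, footnote 7]). We call $K$ a *coherent cone* if $K=\mathcal D\cup\{0\}$ for a coherent set $\mathcal D$. Equivalently:

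- **C1.** $K$ contains every $f\ge0$ and is closed under addition and multiplication by positive numbers.
- **C2.** If $f\in K$ and $-f\in K$, then $f=0$.

In particular, a gamble that dominates a member of $K$ belongs to $K$, and the only $f\le0$ in $K$ is $0$.

### 2.1 Marginalization and Conditioning

Fix a coherent set $\mathcal D$ about all the variables, and put $\mathcal C=\mathcal D\cup\{0\}$. Its marginals are intersections:

$$\mathcal D(X)=\mathcal D\cap\mathcal L(X),\qquad \mathcal C(X)=\mathcal C\cap\mathcal L(X).$$

The conditional set about $Y$ given an event $B$ is $\{k\in\mathcal L(Y):I_Bk\in\mathcal D\}$, where $I_B$ is the indicator of $B$. The indicator of $\{X=x,Z=z\}$ is abbreviated to $I_{x,z}$.

A gamble $h\in\mathcal L(X,Y,Z)$ is determined by its *slices* $h_{x,z}=h(x,\cdot,z)\in\mathcal L(Y)$, since $h=\sum_{x,z}I_{x,z}h_{x,z}$. For sets $K_{x,z}\subseteq\mathcal L(Y)$ we therefore write

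$$\prod_{x,z}K_{x,z}=\{h\in\mathcal L(X,Y,Z): h_{x,z}\in K_{x,z}\text{ for all }x,z\}.$$

The sum of two sets of gambles is $A+A'=\{f+f':f\in A,\ f'\in A'\}$.

### 2.2 Epistemic Irrelevance

We say that $X$ is *irrelevant to $Y$ given $Z$*, and write $I(X,Y|Z)$, if there are coherent sets $\mathcal D_z\subseteq\mathcal L(Y)$, $z\in U_Z$, such that $\mathcal D(X,Y,Z)$ is the natural extension of

$$G=\mathcal D(X,Z)\cup\{I_{x,z}k: x\in U_X,\ z\in U_Z,\ k\in\mathcal D_z\}.$$

This is the definition $\mathcal D(X,Y,Z)=\mathcal D_m(X,Z)\otimes\mathcal D_v(Y|Z)$ of [5, Section 2.4], with the generators of the product written out.

In terms of the coherent cones $K_z=\mathcal D_z\cup\{0\}$, the condition reads

$$\mathcal C(X,Y,Z)=\mathcal C(X,Z)+\prod_{x,z}K_z. \tag{1}$$

Indeed, the right-hand side satisfies C1 and consists of the finite sums of elements of $G$, including the empty sum. So it is the natural extension of $G$ with $0$ adjoined, and the definition implies (1). Conversely, (1) gives $G\subseteq\mathcal C\setminus\{0\}=\mathcal D$. The natural extension of $G$ then omits $0$, and deleting $0$ from both sides of (1) gives the definition.

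**Lemma 1** *Suppose that (1) holds with coherent cones $K_z$. Let $B=A\times\{z\}$, where $z\in U_Z$ and $A\subseteq U_X$ is non-empty. Then*

$$K_z=\{k\in\mathcal L(Y): I_Bk\in\mathcal C\}.$$

**Proof.-** If $k\in K_z$, then $I_Bk$ lies in the product in (1), and hence in $\mathcal C$.

Conversely, let $I_Bk=g+h$ as in (1). At a point $s\in U_X\times U_Z$ outside $B$, the constant $-g(s)=h_s$ belongs to a coherent cone, so $g(s)\le0$. Since $g\in\mathcal C$, it cannot also be negative throughout $B$. Choose $s\in B$ with $g(s)\ge0$. Then $k=g(s)+h_s\in K_z$. ∎

Taking $A=U_X$ shows that $\mathcal D_z$ is the conditional set about $Y$ given $Z=z$. It therefore makes no difference whether the definition asks for some family or for the conditional family of $\mathcal D$.

## 3 Semigraphoid Axioms

Since irrelevance is not symmetric, each axiom has a direct and a reverse version [1]. Those in Moral's theorem are listed below, with the variables renamed in the reverse versions so that $Y$ stays in second place.

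**Reverse Redundancy.-** $I(X,Y|Y)$

**Direct Decomposition.-** $I(X,(W,Y)|Z)\Rightarrow I(X,Y|Z)$

**Reverse Decomposition.-** $I((X,W),Y|Z)\Rightarrow I(X,Y|Z)$

**Direct Contraction.-** $I(X,Y|Z)$ and $I(X,W|(Y,Z))\Rightarrow I(X,(W,Y)|Z)$

**Reverse Weak Union.-** $I((X,W),Y|Z)\Rightarrow I(X,Y|(W,Z))$

**Reverse Contraction.-** $I(X,Y|Z)$ and $I(W,Y|(X,Z))\Rightarrow I((X,W),Y|Z)$

**Direct Intersection.-** $I(X,Y|(W,Z))$ and $I(W,Y|(X,Z))\Rightarrow I((X,W),Y|Z)$

In the first axiom, $Y$ is conditioned on itself. Given $Y=y$, a gamble about $Y$ is just a number, so the conditional cones are $[0,\infty)$. This is the trivial family used in [5].

**Theorem 1** (Moral [5, Theorem 3]) *For every coherent set of desirable gambles about finite, logically independent variables, the relation $I$ satisfies these seven properties.*

**Proof.-** *Reverse redundancy.* Equation (1) becomes $\mathcal C(X,Y)=\mathcal C(X,Y)+\prod_{x,y}[0,\infty)$, which holds by C1.

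*Direct decomposition.* Suppose that $\mathcal C(X,W,Y,Z)=\mathcal C(X,Z)+\prod_{x,z}K_z$, with coherent cones $K_z\subseteq\mathcal L(W,Y)$. A sum $g+h$ on the right ignores $W$ exactly when $h$ does. Intersecting with $\mathcal L(X,Y,Z)$ thus gives (1) with the coherent cones $K_z\cap\mathcal L(Y)$.

*Reverse decomposition.* Suppose that $\mathcal C(X,W,Y,Z)=\mathcal C(X,W,Z)+\prod_{x,w,z}K_z$. We prove (1) with the same cones. The inclusion $\supseteq$ is immediate. If $f\in\mathcal C(X,Y,Z)$, there is $g\in\mathcal C(X,W,Z)$ such that

$$f_{x,z}-g(x,w,z)\in K_z\quad\text{for all }x,w,z.$$

Put $g^*(x,z)=\max_w g(x,w,z)$. Then $g^*\in\mathcal C(X,Z)$ because $g^*\ge g$, and $f_{x,z}-g^*(x,z)\in K_z$ because the maximum is attained.

*Direct contraction.* Let $K_z\subseteq\mathcal L(Y)$ and $K'_{y,z}\subseteq\mathcal L(W)$ be the cones of the two hypotheses. Substituting the first equation into the second and adding slice by slice, we get

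$$\mathcal C(X,W,Y,Z)=\mathcal C(X,Z)+\prod_{x,z}K_z+\prod_{x,y,z}K'_{y,z}=\mathcal C(X,Z)+\prod_{x,z}M_z,$$

where $M_z=K_z+\prod_yK'_{y,z}\subseteq\mathcal L(W,Y)$. Each $M_z$ inherits C1. It also satisfies C2: if $\pm k\in M_z$, then $\pm I_{x,z}k\in\mathcal C$ by the displayed equation, so $k=0$.

For the last three properties, note that $I((X,W),Y|Z)$, $I(X,Y|(W,Z))$ and $I(W,Y|(X,Z))$ all assert the same equation,

$$\mathcal C(X,W,Y,Z)=\mathcal C(X,W,Z)+\prod_{x,w,z}K_{x,w,z}. \tag{2}$$

They differ only in requiring the coherent cones to be functions of $z$, of $(w,z)$ and of $(x,z)$, respectively.

*Reverse weak union.* A function of $z$ is a function of $(w,z)$.

*Reverse contraction.* Here (1) holds with cones $K_z$, and (2) holds with cones $K'_{x,z}$. Apply Lemma 1 to both equations with the event $\{X=x,Z=z\}$:

$$K'_{x,z}=\{k\in\mathcal L(Y):I_{x,z}k\in\mathcal C\}=K_z.$$

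So the cones in (2) depend only on $z$.

*Direct intersection.* Here (2) holds both with cones $K_{w,z}$ and with cones $K'_{x,z}$. By Lemma 1,

$$K_{w,z}=\{k\in\mathcal L(Y):I_{x,w,z}k\in\mathcal C\}=K'_{x,z}\quad\text{for all }x,w,z.$$

Fixing any $x$ shows that $K_{w,z}$ depends only on $z$. ∎

In [5], reverse decomposition is obtained from the identity

$$(\mathcal D_1\otimes\mathcal D_2)^{\downarrow Y,Z}=\mathcal D_1^{\downarrow Y}\otimes\mathcal D_2,$$

stated there without proof for coherent sets $\mathcal D_1$ about $(X,Y)$ and $\mathcal D_2$ about $(Y,Z)$. The arrow denotes marginalization, and $\mathcal D_1\otimes\mathcal D_2$ is the natural extension of $\mathcal D_1\cup\{I_xh:x\in U_X,\ h\in\mathcal D_2\}$. Our maximization proves the instance that the theorem needs. The following example, which is not part of the proof, shows that the general identity cannot serve as a shortcut.

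**Example 1** *Let $U_X=U_Y=\{0,1\}$, and let $Z$ have a single value. Let $\mathcal D_2$ be generated by $h_0=(-1,2)$ and $h_1=(2,-1)$. Let $\mathcal D_1$ be generated by the gamble $g$ with $g(0,\cdot)=(0,-1)$ and $g(1,\cdot)=(-3,2)$. Both sets are coherent.*

*Since $\max_xg(x,\cdot)=(0,2)\ge0$, the marginal $\mathcal D_1^{\downarrow Y}$ contains only non-negative gambles. The right-hand side of the identity is therefore $\mathcal D_2$. The left-hand side contains $g+I_{X=0}h_0+I_{X=1}h_1=(-1,1)$. This gamble is not in $\mathcal D_2$, because the two values of any member of $\mathcal D_2$ have a positive sum.*

## 4 Conclusions

For finite, logically independent variables, the seven properties follow from equation (1) and two elementary facts. The marginal summand can be replaced by its maximum over a variable on which neither the gamble nor the cones depend. It must also be non-negative at some point of the event to which a desirable gamble is confined.

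The second fact explains why intersection needs no positivity assumption: Lemma 1 recovers the conditional cone at every configuration, whatever its probability.
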